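\documentclass[aps,pre,onecolumn,showkeys]{revtex4-2}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A parity law for selective harmonic rejection by synchronous linear controllers under uncertain delay and gain}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A plant consisting of a positive gain and a dead time is driven by a force of known period $T$. A finite set of harmonics has to be removed from the output, and every other harmonic has to stay intact. Only intervals are known for the gain and the delay. We ask how much delay uncertainty a linear controller can tolerate if it is allowed to vary in time with the period $T$ of the force. The answer depends on the parity of the sum of the removed harmonic numbers. If the sum is even, any prescribed bounded ranges of gain and delay can be tolerated. If the sum is odd and the gain is not known exactly, the tolerable delay range is bounded. Its supremum is exactly $T$ when the gain is uncertain by a factor of at least five. Thus the first harmonic is harder to remove alone than together with the third. The odd case is limited by the fundamental group of the rotation group, even if relative steady-state errors smaller than $1/2$ are accepted. For an exactly known gain the limitation disappears.
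\end{abstract}

\keywords{Selective harmonic rejection, uncertain delay, delay margin, linear periodic control, phase conjugation}

\maketitle

\section{\label{sec:intro}Introduction}

A periodic signal can be partly a disturbance and partly the quantity being measured. In rotational scanning atomic force microscopy~\cite{Ulcinas}, the first harmonic is caused by the tilt of the sample, while the other harmonics carry the image. Novi\v{c}enko and Vaitekonis~\cite{NV} designed a linear time-invariant (LTI) controller which removes the former and preserves the latter in the presence of an uncertain delay. They assume a delay shorter than the rotation period $T$ and demonstrate stability up to $0.15T$. They also suggest that removing additional harmonics should make the loop less stable.

LTI rejection rests on the internal model principle~\cite{FW}. Repetitive control~\cite{Hara}, its selective version~\cite{Matt} and recent designs for delay systems~\cite{Yuksel} all place poles at the unwanted frequencies. Middleton and Miller~\cite{MM} showed that a pole at $\mathrm{i}\Omega$ limits the delay margin of an LTI loop to $2\pi/\Omega$. The margin for removing a set $S$ of harmonics is therefore at most $T/\max S$, in agreement with the above suggestion.

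Time variation can overcome limits of this kind. Linear periodic controllers stabilize unstable plants with an arbitrarily large delay margin~\cite{MD}, and with an arbitrarily large gain margin at the same time~\cite{GM}. In these works the designer chooses the period, and no harmonic has to be preserved. Robust regulation of periodic systems is treated in Ref.~\cite{Paunonen}. In harmonic steady-state control~\cite{Patt}, Fourier coefficients are measured and updated at discrete times. The standard linear update needs the plant phase to within $90^\circ$, a requirement which nonlinear adaptive schemes remove~\cite{Pigg,KH,Wang}.

A rotating machine has an obvious source of time variation, namely its own angle. We therefore ask: \emph{which sets of harmonics can be removed, with all others preserved and with an arbitrarily large delay uncertainty, by a linear controller whose coefficients depend on the rotation angle?} We call such a controller synchronous. To our knowledge the question has not been considered before. For the gain and dead-time plant analyzed in Ref.~\cite{NV}, we obtain the following:
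\begin{itemize}
\item If $\sum_{k\in S}k$ is even, every bounded range of delays and every compact range of positive gains can be tolerated. The controller uses four auxiliary harmonics, and only during the transient.
\item If the sum is odd and the gain is uncertain, the delay margin of all synchronous controllers is bounded. The best margin equals $T$ when the gain is uncertain by a factor of five or more.
\item If the gain is known exactly, the margin can be made arbitrarily large for every finite $S$.
\end{itemize}

Several ingredients are borrowed. Cancelling an unknown phase by conjugation is familiar in optics~\cite{Yariv}. Our two nested loops form a mid-ranging cascade~\cite{Allison}, and our filter is a discrete form of Bode's fractional slope~\cite{Bode}. The closest relative of our negative result is the determinant sign condition for integral control~\cite{Morari}, which reflects the two components of the real linear group. The present obstruction comes from its fundamental group. Homotopy methods in robust stability are developed in Ref.~\cite{Jonck}.

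Section~\ref{sec:prob} formulates the problem and the theorem. Section~\ref{sec:design} constructs the controller, first for three harmonics and then in general. Section~\ref{sec:odd} proves the limitation for an odd sum, Section~\ref{sec:known} treats a known gain, and Section~\ref{sec:conc} concludes. The longer calculations are in the appendices.

\section{\label{sec:prob}Problem formulation}

As in the analytical part of Ref.~\cite{NV}, the measured output is
\begin{equation}
y(t)=g\,[f(t-\tau)+u(t-\tau)],
\label{plant}
\end{equation}
where $u$ is the control force. The external force $f$ is locally square integrable and has period $T=2\pi/\omega$. We write $P=gD_\tau$, with $D_\tau$ the delay operator. After a rescaling, the unknown constants satisfy
\begin{equation}
1\le g\le\rho,\qquad 0\le\tau\le h .
\label{box}
\end{equation}

A \emph{synchronous controller} $C$ is an operator
\begin{equation}
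u(t)=\int_{-\infty}^{t}c(t,t')\,y(t')\,\mathrm{d}t',\qquad
c(t+T,t'+T)=c(t,t'),\qquad |c(t,t')|\le M\mathrm{e}^{\alpha(t-t')},
\label{class}
\end{equation}
with a real measurable kernel and some constants $M,\alpha$. It acts on signals that are switched on at a finite time. The class contains the controllers of Ref.~\cite{NV} and all strictly proper finite-dimensional linear systems with bounded $T$-periodic coefficients. Order and bandwidth are unrestricted, and $C$ may be unstable.

We call an operator~(\ref{class}) \emph{decaying} if one can take $\alpha<0$. Both the operators~(\ref{class}) and the decaying ones are closed under sums, products and multiplication by delays. By the Neumann series,
\begin{equation}
Q_P=-(I-CP)^{-1}C=-C(I-PC)^{-1}
\end{equation}
is again of the form~(\ref{class}). Up to sign, it maps measurement noise to the control force, and without noise $u=-Q_PPf$. The closed loop is called \emph{stable} if $Q_P$ is decaying.

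Let $S$ be a finite nonempty set of positive integers, and let $\Pi_S$ be the orthogonal projection onto the functions $\cos k\omega t$, $\sin k\omega t$ with $k\in S$. Let $y_0=Pf$ be the periodic output without control. In a stable loop, $y$ approaches a periodic signal $y_\infty$. Using the $L^2$ norm over one period, we define the relative steady-state error
\begin{equation}
\varepsilon(P)=\sup_{f\ne0}\frac{\|y_\infty-(I-\Pi_S)y_0\|}{\|y_0\|}.
\label{err}
\end{equation}
The goal of Ref.~\cite{NV} is $\varepsilon=0$ for $S=\{1\}$. The \emph{margin} $h_*(S,\rho)$ is the supremum of those $h$ for which one synchronous controller gives stability and $\varepsilon=0$ for all plants~(\ref{box}). The controller may depend on $S$, $\rho$ and $h$.

\medskip
\noindent\textbf{Theorem.} \emph{Let $\Sigma=\sum_{k\in S}k$.}
\begin{enumerate}
\item[(a)] \emph{If $\Sigma$ is even, then $h_*(S,\rho)=\infty$ for every $\rho\ge1$.}
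\item[(b)] \emph{If $\Sigma$ is odd and $\rho>1$, then}
\begin{equation}
T\le h_*(S,\rho)\le mT,\qquad m=\left\lceil\frac{4}{\rho-1}\right\rceil .
\label{bounds}
\end{equation}
\emph{In particular, $h_*=T$ for $\rho\ge5$. If $h\ge mT$, a synchronous controller that stabilizes all plants~(\ref{box}) has $\varepsilon\ge1/2$ for each of them. The constant $1/2$ cannot be increased.}
\item[(c)] \emph{If $\rho=1$, then $h_*(S,1)=\infty$ for every $S$.}
\end{enumerate}

\section{\label{sec:design}Design of the controller}

We use the notation
\begin{equation}
v_k(t)=\begin{pmatrix}\cos k\omega t\\ \sin k\omega t\end{pmatrix},\qquad
R(\phi)=\begin{pmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{pmatrix},\qquad
\sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\end{equation}
The reflection $\sigma$ conjugates the phase: $\sigma R(\phi)\sigma=R(-\phi)$. For a finite set $\mathcal N$ of positive integers, put $R_{\mathcal N}(\phi)=\bigoplus_{k\in\mathcal N}R(k\phi)$.

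Our controllers work with a finite set $\mathcal N\supseteq S$. During the revolution $nT\le t<(n+1)T$ they apply and measure
\begin{equation}
u(t)=\sum_{k\in\mathcal N}v_k(t)^\top U_k[n],\qquad
Y_k[n]=\frac2T\int_{nT}^{(n+1)T}v_k(t)\,y(t)\,\mathrm{d}t .
\label{sample}
\end{equation}
Let $w$ denote the delay of a sequence by one step, and also the corresponding complex variable. Appendix~\ref{app:trans} gives the exact relation $Y=G(w)U+Y^0$, where $Y^0$ is the contribution of the force and of any measurement noise. The matrix $G(w)$ is a polynomial of degree at most $h/T+1$. It depends continuously on $(g,\tau)$, and for $|w|\le1$
\begin{equation}
G(1)=gR_{\mathcal N}(\omega\tau),\qquad \|G(w)\|\le\rho,\qquad
\|G(w)-G(1)\|\le\rho\,(h/T+1)\,|1-w| .
\label{G}
\end{equation}

Each control law below is a linear recurrence which computes a vector $\Xi[n]$, containing $U[n]$, from finitely many \emph{earlier} values of $\Xi$ and $Y$. It therefore belongs to the class~(\ref{class}). The closed loop has the form $N(w)\Xi=B(w)Y^0$, with matrix polynomials satisfying $N(0)=I$ and $B(0)=0$. If
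\begin{equation}
\det N(w)\ne0\quad\text{for }|w|\le1,
\label{crit}
\end{equation}
then the loop is stable and all transients in the controller's memory decay exponentially. For a periodic force, $Y^0$ is constant after the switch-on, and the steady state is found by setting $w=1$. We have $\varepsilon=0$ whenever this steady state satisfies
\begin{equation}
Y_k=0\quad(k\in S),\qquad U_k=0\quad(k\in\mathcal N\setminus S).
\label{goal}
\end{equation}

\subsection{The case of three harmonics}

The mechanism is easiest to see for $\mathcal N=S=\{1,2,3\}$ and $\rho<2$. We connect the harmonics in a ring by the orthogonal matrix $K$,
\begin{equation}
(KY)_2=Y_1,\qquad (KY)_3=\sigma Y_2,\qquad (KY)_1=\sigma Y_3 .
\end{equation}
A signal going once around the ring collects the phase $(1+2-3)\omega\tau=0$. Hence $[KG(1)]^3=g^3I$ for every delay. We close the ring by a proportional-integral law,
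\begin{equation}
(1-w)U=-\kappa w\,(1-w+\eta)\,KY,\qquad \tfrac12<\kappa<\tfrac1\rho,\quad\eta>0 .
\label{PI}
\end{equation}
Its steady state has $Y=0$. We claim that, for any given $h$, condition~(\ref{crit}) holds for all plants~(\ref{box}) when $\eta$ is small.

Here $N=(1-w)I+\kappa w(1-w+\eta)KG$, which is invertible at $w=0$ and $w=1$. Suppose that roots with $|w|\le1$ exist along a sequence of plants with $\eta\to0$. Put $\zeta=1+\eta/(1-w)$, so that $\operatorname{Re}\zeta\ge1$. Since $-1/(\kappa w\zeta)$ is an eigenvalue of $KG(w)$, we have $|\zeta|\ge1/(\kappa\rho)>1$, and therefore $w\to1$. Along a subsequence, $\zeta\to-1/(\kappa g\lambda)$ with $g\in[1,\rho]$ and $\lambda^3=1$. The real part of this limit is at most $1/(2\kappa)<1$, a contradiction.

\subsection{The case of an arbitrary set of harmonics}

Consider distinct harmonics $k_1,\dots,k_q$, forming a set $\mathcal M$, and signs $e_j=\pm1$. We call $\ell=\sum_je_jk_j$ the \emph{imbalance}. Let $\sigma_j=I$ for $e_j=1$ and $\sigma_j=\sigma$ for $e_j=-1$, and put $\phi_c=\omega h/2$. The corresponding ring is the orthogonal matrix
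\begin{equation}
(KY)_{k_{j+1}}=\sigma_{j+1}\sigma_jY_{k_j}\quad(j<q),\qquad
(KY)_{k_1}=(-1)^{q-1}\sigma_1R(-\ell\phi_c)\,\sigma_qY_{k_q}.
\label{ring}
\end{equation}
In the coordinates $\sigma_jU_{k_j}$, the matrix $KR_{\mathcal M}(\phi)$ sends the $j$th block to the next one with the factor $R(e_jk_j\phi)$. The closing link has the additional factor $(-1)^{q-1}R(-\ell\phi_c)$. The $q$th power is thus block diagonal, with blocks $(-1)^{q-1}R(\ell(\phi-\phi_c))$. An eigenvalue $-1$ of $KR_{\mathcal M}(\phi)$ would force $\mathrm{e}^{\mathrm{i}\ell(\phi-\phi_c)}=-1$. Since the matrix is orthogonal,
\begin{equation}
|\ell(\phi-\phi_c)|<\pi\quad\Longrightarrow\quad KR_{\mathcal M}(\phi)\text{ has no eigenvalue in }(-\infty,0].
\label{spec}
\end{equation}

For long rings and large $\rho$, we replace the law~(\ref{PI}) by a moving average. The following two facts are proved in Appendix~\ref{app:stab}.

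\medskip
\noindent\textbf{Lemma 1.} \emph{For every $\delta\in(0,1]$ there is a real polynomial $\psi$ with $\psi(0)=0$, $\psi(1)=1$ and}
\begin{equation}
\operatorname{dist}(\psi(w),[0,1])\le\delta,\qquad|(1-w)\psi(w)|\le\delta\qquad(|w|\le1).
\label{psi}
\end{equation}

Call a family of square matrix functions, indexed by the plants~(\ref{box}), \emph{uniformly stable} if its members are analytic and uniformly bounded in a common disc $|w|<r_0$ with $r_0>1$.

\medskip
\noindent\textbf{Lemma 2.} \emph{Let $F$ be uniformly stable. Suppose that $F(1)$ is continuous in $(g,\tau)$ and never has an eigenvalue in $(-\infty,0]$. If $\delta$ is small enough, then $[(1-\psi)I+\psi F]^{-1}$ exists and is uniformly stable.}
\medskip

A set such as $\{2\}$ or $\{1,3\}$ admits no ring of zero imbalance. We therefore add four auxiliary harmonics,
\begin{equation}
W=\{a,\;a+b,\;a+2b,\;a+3b\},\qquad a=\max S+1,\qquad b=\lceil\Sigma/2\rceil ,
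\end{equation}
take $\mathcal N=S\cup W$, and form two rings. The inner ring $K_1$ runs through $\mathcal N$, with the sign $+$ on $S$ and the signs $(+,-,+,-)$ on $W$. Its imbalance $\Sigma-2b$ is $0$ for even $\Sigma$ and $-1$ for odd $\Sigma$. The outer ring $K_2$ runs through $W$ with the signs $(+,-,-,+)$ and has imbalance $0$.

Let $E$ embed the coordinates belonging to $W$ into those belonging to $\mathcal N$. With two filters from Lemma~1, the controller is
\begin{subequations}
\label{law}
\begin{align}
(1-\psi_1)U&=-\psi_1K_1(Y-EV),\\
(1-\psi_2)V&=-\psi_2K_2E^\top U .
\end{align}
\end{subequations}
The inner loop drives the harmonics in $S$ to zero and those in $W$ to the set-points $V$. The outer loop moves the set-points until no control is spent on $W$. Indeed, at $w=1$ we get $Y=EV$ and $E^\top U=0$, which implies~(\ref{goal}).

To prove stability, assume that either $\Sigma$ is even, or $\Sigma$ is odd and $h<T$. In both cases the hypothesis of~(\ref{spec}) holds for $K_1$ and all $\phi=\omega\tau$ with $0\le\tau\le h$. Lemma~2, applied to $K_1G$, provides $\psi_1$ such that
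\begin{equation}
N_1=(1-\psi_1)I+\psi_1K_1G
\end{equation}
has a uniformly stable inverse. Eliminating $U$ from the closed loop gives
\begin{equation}
\det N=\det N_1\,\det[(1-\psi_2)I+\psi_2F],\qquad F=\psi_1K_2E^\top N_1^{-1}K_1E .
\end{equation}
The family $F$ is uniformly stable, and
\begin{equation}
F(1)=K_2E^\top G(1)^{-1}E=g^{-1}K_2R_W(-\omega\tau).
\end{equation}
The outer ring has zero imbalance, so~(\ref{spec}) applies to it for every phase. A second use of Lemma~2 provides $\psi_2$ such that~(\ref{crit}) holds. This proves part~(a) and the lower bound in~(\ref{bounds}).

\section{\label{sec:odd}The limitation for an odd sum}

Now let $\Sigma$ be odd, $\rho>1$ and $h\ge mT$. Suppose that an arbitrary synchronous controller stabilizes all plants~(\ref{box}). Fix one of them, $P_*=g_*D_{\tau_*}$, and write $Q=Q_{P_*}$. We will show that $\varepsilon(P_*)\ge1/2$.

The idea is as follows. When the delay grows by $T$, the $k$th harmonic makes $k$ full turns. A successful controller would contract this closed path of rotations to a point, which is impossible for an odd total number of turns. The difficulty is that delays differing by $T$ have different transients, so the path of plants is not closed. We use the gain uncertainty to close it.

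\subsection{The return operator}

For every plant $P$ in~(\ref{box}),
\begin{equation}
I+(P-P_*)Q=(I-PC)(I-P_*C)^{-1}=[\,I+(P_*-P)Q_P\,]^{-1}.
\label{ret}
\end{equation}
Cut each signal into pieces of length $T$, regarded as elements of $\mathcal H=L^2(0,T)$. A decaying operator with kernel $Q(t,t')$ acts on the pieces by convolution with the operators $Q_n$, $n\ge0$, whose kernels are $Q(t+nT,t')$. Its transfer function $\hat Q(w)=\sum_nQ_nw^n$ is analytic near $|w|\le1$, with values in the Hilbert--Schmidt operators. For $\tau=(p+\theta)T$, with $p$ an integer and $0\le\theta<1$, the transfer function of the delay is
\begin{equation}
[\hat D_\tau(w)x](t)=
\begin{cases}
w^{p+1}x(t-\theta T+T),&t<\theta T,\\
w^{p}\,x(t-\theta T),&t\ge\theta T .
\end{cases}
\label{Dhat}
\end{equation}
For $|w|\le1$ this is a contraction, strongly continuous in $(w,\tau)$. We have $\hat D_{pT}(w)=w^pI$, while $\hat D_\tau(1)=Z_\tau$ is the cyclic shift by $\tau$.

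For a bounded operator $B$ on $\mathcal H$, define
\begin{equation}
\Phi(w,B)=I+[B-\hat P_*(w)]\,\hat Q(w).
\end{equation}
Transfer functions multiply under composition, and both $Q$ and $Q_P$ are decaying. Equation~(\ref{ret}) therefore gives
\begin{equation}
\Phi(w,g\hat D_\tau(w))\text{ is invertible for }|w|\le1\text{ and all }(g,\tau)\text{ in~(\ref{box})}.
\label{inv}
\end{equation}

\subsection{Closing the path of plants}

We claim that
\begin{equation}
\Phi(w,\mu I)\text{ is invertible for }0\le w\le1,\quad w^m\le\mu\le w^{m-1},
\label{gap}
\end{equation}
where $w^0=1$. For $0\le\kappa\le\rho-1$, consider the polynomial
\begin{equation}
\mu_\kappa(w)=w^m+\frac\kappa4\,(1+w^m)^2 .
\end{equation}
At $w=\mathrm{e}^{\mathrm{i}\vartheta}$ it equals $gw^m$, with $g=1+\kappa\cos^2(m\vartheta/2)\in[1,\rho]$. Thus at each point of the unit circle it agrees with an admissible plant of delay $mT$. By~(\ref{inv}), $\Phi(w,\mu_\kappa(w)I)$ is invertible on the circle, and for $\kappa=0$ it is invertible in the whole disc.

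We use the regularized determinant $\det_2(I+A)$ of a Hilbert--Schmidt operator $A$. It is continuous in the Hilbert--Schmidt norm, is analytic along analytic families, and vanishes exactly when $I+A$ is not invertible (Ref.~\cite{Simon}, Chap.~9). By the argument principle, the number of zeros of $\det_2\Phi(w,\mu_\kappa(w)I)$ in the disc does not depend on $\kappa$. Hence there are none.

For fixed $w\in[0,1]$, the values $\mu_\kappa(w)$ cover the interval $[w^m,\,w^m+(\rho-1)/4]$. Moreover,
\begin{equation}
w^{m-1}-w^m\le\frac{(1-w)(1+w+\dots+w^{m-1})}{m}\le\frac1m\le\frac{\rho-1}{4}.
\end{equation}
This proves~(\ref{gap}).

\subsection{Counting the turns}

Let $\mathcal G$ be the group of invertible operators $I+A$ on the \emph{real} space $\mathcal H$, with $A$ compact, in the norm topology. For $w\in[0,1]$, define a closed path $\Gamma_w$ by evaluating $\Phi(w,B)$ along two consecutive arcs:
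\begin{equation}
\begin{aligned}
B&=\hat D_\tau(w),&&(m-1)T\le\tau\le mT,\\
B&=[(1-\lambda)w^m+\lambda w^{m-1}]\,I,&&0\le\lambda\le1 .
\end{aligned}
\end{equation}
All these operators are real. By~(\ref{inv}) and~(\ref{gap}), $\Gamma_w$ lies in $\mathcal G$. A bounded strongly continuous family, multiplied on the right by a norm-continuous family of compact operators, is norm continuous. So $\Gamma_w$ is a homotopy of closed paths from $\Gamma_0$ to $\Gamma_1$.

At $w=0$, Eq.~(\ref{Dhat}) shows that every operator $\Gamma_0-I$ is a Volterra operator with a bounded kernel. Thus $I+\lambda(\Gamma_0-I)$ is invertible for all $\lambda$, and $\Gamma_0$ is contractible in $\mathcal G$.

At $w=1$ the second arc is constant, and the first is $\Phi(1,Z_\tau)$. By~(\ref{inv}), we may replace $Z_\tau$ by $gZ_\tau$ and move $g$ from $1$ to $g_*$. This deforms $\Gamma_1$ into
\begin{equation}
\tau\mapsto I+(Z_{\tau-\tau_*}-I)\Lambda,\qquad\Lambda=\hat P_*(1)\hat Q(1).
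\label{loop}
\end{equation}
The output for the plant $P_*$ is $y=(I-P_*Q)P_*f$. Hence $y_\infty=(I-\Lambda)y_0$ and $\varepsilon(P_*)=\|\Lambda-\Pi_S\|$.

Suppose that $\varepsilon(P_*)<1/2$. Then~(\ref{loop}) is at a distance less than $1$ from the orthogonal operator
\begin{equation}
I+(Z_{\tau-\tau_*}-I)\Pi_S=R_S(\omega(\tau-\tau_*))\oplus I ,
\label{rot}
\end{equation}
and the segment joining them stays in $\mathcal G$. Consequently, the closed path~(\ref{rot}) is contractible in $\mathcal G$.

A contraction is a compact family of operators $I+A$ with uniformly bounded inverses. Let $\Pi_n$ project onto the harmonics $0,\dots,n$. Then $\Pi_nA\Pi_n\to A$ uniformly on this family, so for large $n\ge\max S$ all operators $I+\Pi_nA\Pi_n$ are invertible. They contract~(\ref{rot}) in $GL(2n+1,\mathbb R)$, and hence, by polar decomposition, in $SO(2n+1)$.

The fundamental group of $SO(d)$ for $d\ge3$ is $\mathbb Z/2$, generated by one full turn in any coordinate plane (Ref.~\cite{Hall}, Chap.~13). Pointwise multiplication of closed paths adds their classes. The class of~(\ref{rot}) is therefore $\Sigma$ modulo~$2$, which is nonzero. This contradiction proves $\varepsilon(P_*)\ge1/2$, and with it the upper bound in~(\ref{bounds}).

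To see that $1/2$ is the best constant, take $\mathcal N=S$ and $U=-\kappa wY$ with $0<\kappa<1/\rho$. By~(\ref{G}), the loop is stable for all plants~(\ref{box}). At $(g,\tau)=(\rho,0)$ the error is $1/(1+\kappa\rho)$, which tends to $1/2$ as $\kappa\to1/\rho$. Part~(b) is proved.

\section{\label{sec:known}Controller for an exactly known gain}

Let $g=1$, and let $S$ and $h$ be arbitrary. A slowly varying signal sent through three auxiliary harmonics $k,2k,3k$ can be returned with no phase shift and a known amplitude. It differs from the original by approximately $3\tau$ times its derivative. Summing this difference multiplies the signal by the unknown number $\tau$, and does so by linear operations. We use such multipliers to unwind the rotation $R_S(\omega\tau)$.

Put $\beta(r)=r(1-r)$. The functions $r^i\beta(r)^{4j+1}\tau^j$, $i,j\ge0$, span an algebra which separates the points of $(0,1)\times[0,h]$ and vanishes at none of them. By the Stone--Weierstrass theorem, it is dense among the continuous functions on $[0,1]\times[0,h]$ that vanish for $r=0$ and $r=1$. The entries of $R_S(r\omega\tau)-(1-r)I-rR_S(\omega\tau)$ are such functions. So there are real matrix polynomials $A_0,\dots,A_q$ for which
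\begin{equation}
H(r,\tau)=(1-r)I+rR_S(\omega\tau)+\beta(r)\sum_{j=0}^qA_j(r)\left[\beta(r)^4\frac\tau T\right]^j
\label{H}
\end{equation}
is everywhere within $1/2$ of the orthogonal matrix $R_S(r\omega\tau)$. In particular, $\|H^{-1}\|\le2$.

Take $\psi$ from Lemma~1, and from now on write $\beta=\psi(1-\psi)$. Let $X^{(0)}=(U_k)_{k\in S}$ and $Y_S=(Y_k)_{k\in S}$. We introduce further vectors $X^{(1)},\dots,X^{(q)}$ of the same dimension. Each component $x'$ of $X^{(j)}$ is produced from the corresponding component $x$ of $X^{(j-1)}$ by
\begin{equation}
U_k=\beta x\,\mathbf e,\qquad U_{2k}=\beta Y_k,\qquad U_{3k}=\beta\sigma Y_{2k},\qquad
x'=\frac{\beta}{3(1-w)}\left(\beta^3x-\mathbf e^\top Y_{3k}\right),
\label{mult}
\end{equation}
where $\mathbf e=(1,0)^\top$. There are $2q|S|$ such multipliers. The $i$th uses $k=10^iL$, with an integer $L>\max S$. The loop is closed by
\begin{equation}
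(1-\psi)X^{(0)}+\psi Y_S+\beta\sum_{j=0}^qA_j(\psi)X^{(j)}=0 .
\label{known}
\end{equation}
Since $\psi$, $\beta$ and $\beta/(1-w)$ are polynomials vanishing at $w=0$, this is a recurrence of the type described in Section~\ref{sec:design}. At $w=1$ we have $\psi=1$ and $\beta=0$, which gives~(\ref{goal}). Appendix~\ref{app:known} shows that~(\ref{crit}) holds for all $\tau\in[0,h]$ when $\delta$ is small and $L$ is large. This proves part~(c).

By compactness, condition~(\ref{crit}) persists for $g$ close to $1$, and~(\ref{goal}) holds regardless of $g$. Hence $h_*(S,\rho)\to\infty$ as $\rho\to1$, so the dependence of the upper bound~(\ref{bounds}) on $\rho$ cannot be removed.

\section{\label{sec:conc}Conclusions}

For a plant with an uncertain gain and dead time, synchronous linear controllers can selectively remove a set of harmonics with an arbitrarily large delay margin exactly when the harmonic numbers have an even sum. In this class, removing more harmonics can make the task easier. For $\rho\ge5$, the set $\{1\}$ has margin $T$, whereas $\{2\}$, $\{1,3\}$ and $\{1,2,3\}$ have infinite margin.

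For the tilt problem with $\rho\ge5$, the restriction $\tau<T$ made in Ref.~\cite{NV} is thus unavoidable for every synchronous controller. The theorem also gives three ways around it. One can remove one more odd harmonic, which may lie far above the band of interest. One can calibrate the gain accurately enough. Finally, one can let the controller repeat itself only every second revolution: with respect to the period $2T$ the tilt is harmonic number two, and part~(a) applies.

We have not determined the exact margin for an odd sum and $1<\rho<5$. We have also not estimated convergence rates or noise amplification. The filters of Lemma~1 are long, so the general constructions establish what is possible and would need further work before practical use.

\appendix

\section{\label{app:trans}Derivation of the transfer matrix}

Write $\tau=(p+\theta)T$ as in~(\ref{Dhat}). For $nT\le t<(n+1)T$,
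\begin{equation}
u(t-\tau)=\sum_{l\in\mathcal N}v_l(t)^\top R(l\omega\tau)\,U_l[n'],
\end{equation}
where $n'=n-p-1$ for $t<(n+\theta)T$ and $n'=n-p$ otherwise. Substitution into~(\ref{sample}) gives
\begin{equation}
G(w)=g\,w^p\,[I-(1-w)J]\,R_{\mathcal N}(\omega\tau),\qquad
J_{kl}=\frac2T\int_0^{\theta T}v_k(t)v_l(t)^\top\mathrm{d}t .
\label{Gfull}
\end{equation}
The matrix $J$ is symmetric with $0\le J\le I$, so $\|(I-J)+wJ\|\le1$ for $|w|\le1$. Together with $|1-w^p|\le p|1-w|$, this proves~(\ref{G}). Since $J\to I$ as $\theta\to1$, the matrix $G$ is continuous in $\tau$.

We also need a bound on the coupling between distant harmonics. We have $2v_kv_l^\top=R((k-l)\omega t)+R((k+l)\omega t)\sigma$, and $\|T^{-1}\int_0^{\theta T}R(j\omega t)\,\mathrm{d}t\|\le1/(\pi|j|)$ for $j\ne0$. If $k$ is at a distance of at least $L$ from zero and from all other members of $\mathcal N$, it follows that
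\begin{equation}
\|J_{kk}-\theta I\|\le1/L,\qquad\|J_{kl}\|\le1/L\quad(l\ne k).
\label{cross}
\end{equation}

\section{\label{app:stab}The filter and the stability of one loop}

\emph{Proof of Lemma 1.} Let $\nu=\delta/10$ and $\psi_0(w)=1-(1-w)^\nu$. For $|w|\le1$, write $1-w=s\mathrm{e}^{\mathrm{i}\vartheta}$ with $0\le s\le2$ and $|\vartheta|\le\pi/2$. Then
\begin{equation}
|\psi_0(w)-(1-s^\nu)|=s^\nu|1-\mathrm{e}^{\mathrm{i}\nu\vartheta}|\le\pi\nu .
\end{equation}
For $s\le1$ we have $1-s^\nu\in[0,1]$ and $s(1-s^\nu)\le\nu s\ln(1/s)\le\nu$. For $1\le s\le2$ we have $|1-s^\nu|\le2^\nu-1\le\nu$. Hence $\psi_0$ satisfies both inequalities~(\ref{psi}) with $9\nu<\delta$ in place of $\delta$.

The Taylor coefficients of $\psi_0$ of order $j\ge1$ are positive, and their sum is $\psi_0(1)=1$. Its partial sums, each divided by its value at $w=1$, therefore converge to $\psi_0$ uniformly on the closed disc. A sufficiently long one is the required $\psi$. \hfill$\square$

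\medskip
\emph{Proof of Lemma 2.} The matrices $(1-r)I+rF(1)$, $0\le r\le1$, are invertible. By compactness their inverses are uniformly bounded. Cauchy's estimate gives $F(w)-F(1)=O(|1-w|)$, uniformly on the closed disc and over the plants. Given $|w|\le1$, let $r\in[0,1]$ be the point nearest to $\psi(w)$. By~(\ref{psi}),
\begin{equation}
[(1-\psi)I+\psi F(w)]-[(1-r)I+rF(1)]=(\psi-r)[F(1)-I]+\psi\,[F(w)-F(1)]=O(\delta).
\end{equation}
For small $\delta$, the matrix $(1-\psi)I+\psi F$ therefore has a uniformly bounded inverse on the closed disc. Once $\psi$ is fixed, the derivative of this matrix is uniformly bounded in a neighborhood of the disc. The inverse thus stays uniformly bounded in a slightly larger disc. \hfill$\square$

\section{\label{app:known}Stability for the known gain}

Suppose that~(\ref{crit}) fails for some $\tau\in[0,h]$ and $|w|\le1$. Then Eqs.~(\ref{mult}) and~(\ref{known}), with $Y=G(w)U$, have a complex solution $\Xi$ of norm one. Here $\Xi$ consists of all $X^{(j)}$ and all auxiliary amplitudes $U_k$. The constants in the estimates below depend only on $S$, $h$ and $A_0,\dots,A_q$, and not on $\delta$ or $L$. By~(\ref{psi}), $|\psi|\le2$, $|\beta|\le4$ and $|(1-w)\beta|\le2\delta$.

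For each auxiliary harmonic, Eqs.~(\ref{Gfull}) and~(\ref{cross}) give
\begin{equation}
Y_k=\chi(w)R(k\omega\tau)U_k+(1-w)\,O(1/L),\qquad\chi(w)=w^p(1-\theta+\theta w).
\label{aux}
\end{equation}
Apply this three times in~(\ref{mult}). Since $R(3k\omega\tau)\sigma R(3k\omega\tau)=\sigma$, we get $\mathbf e^\top Y_{3k}=\beta^3\chi^3x+(1-w)O(1/L)$, and so
\begin{equation}
x'=\beta^4\,\frac{1-\chi(w)^3}{3(1-w)}\,x+O(1/L).
\end{equation}
The formula also holds at $w=1$, where $\beta=0$, all auxiliary $U_k$ and $Y_k$ vanish, and $x'=0$. The fraction is a polynomial of bounded degree with bounded coefficients. Its value at $w=1$ is $\chi'(1)=p+\theta=\tau/T$, so it equals $\tau/T+O(|1-w|)$. By induction on $j$,
\begin{equation}
X^{(j)}=(\beta^4\tau/T)^jX^{(0)}+O(\delta+1/L).
\label{Xj}
\end{equation}

Equations~(\ref{G}) and~(\ref{psi}) give $\psi Y_S=\psi R_S(\omega\tau)X^{(0)}+O(\delta)$. Substitute this and~(\ref{Xj}) into~(\ref{known}), and replace $\psi(w)$ by the nearest $r\in[0,1]$. The result is
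\begin{equation}
H(r,\tau)X^{(0)}=O(\delta+1/L).
\end{equation}
As $\|H^{-1}\|\le2$, we obtain $X^{(0)}=O(\delta+1/L)$. The same bound follows for every $X^{(j)}$ from~(\ref{Xj}), and then successively for $U_k$, $U_{2k}$ and $U_{3k}$ from~(\ref{mult}) and~(\ref{aux}). For small $\delta$ and large $L$, this contradicts $\|\Xi\|=1$. \hfill$\square$

\end{document}
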